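# A Zero-One Law for Uniform Closed Shuffles in Card-Based Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

The secrecy of a card-based protocol comes from its shuffles. In this paper, we determine which uniform closed shuffles, that is, uniformly random elements of permutation groups, suffice for secure computation. We work in the standard model, where each input bit is given once as a two-card commitment and there are no private operations. Call a shuffle *flat* if it acts on binary cards like complete shuffles of disjoint piles. For binary cards, we prove a zero-one law. Any one shuffle that is not flat evaluates every circuit with perfect security and constant expected cost per gate. With flat shuffles only, no Boolean function that depends on two or more variables can be computed securely, even with error 1/200 and unlimited cards and shuffles. The same boundary governs differential privacy. A non-flat shuffle exactly implements every finite mechanism with rational probabilities, whereas flat shuffles cannot match a trusted curator on the XOR of two bits under pure $\epsilon$-differential privacy for any $\epsilon>\ln 3$. Finally, we prove a second law, for perfect security with any number of suits, in which products of complete shuffles are the only shuffles that fail.

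**Keywords and phrases** Card-based cryptography, Completeness, Differential privacy, Stable polynomials

## 1 Introduction

Card-based cryptography [6, 5] carries out secure computation by shuffling and opening physical cards. Random cuts suffice to compute every function [5, 18], and so do random bisection cuts [17]. Each of these results rests on protocols designed for the particular shuffle.

Eriguchi, Shinagawa and Murakami [7] brought differential privacy to this setting. Their three protocols for binary sums use only the *complete shuffle*, which mixes a pile uniformly and needs no envelopes or sleeves. Two of the protocols let parties look at cards in private. To avoid this, the authors call a secure XOR protocol, and at that point they switch to pile-scramble shuffles. One may ask whether a secure XOR forces such a switch. More generally, which shuffles can implement every function and every private mechanism?

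Earlier work addresses related questions. Koch and Walzer [13] implement uniform closed shuffles with active security, and Miyamoto and Shinagawa [15] implement graph automorphism shuffles by pile-scramble shuffles. Ono and Ruangwises [19] arrange shuffles in a hierarchy according to the basic operations that realize them. The lower bounds of [14, 10] concern the number of cards. Closest to our negative result is the theorem of Mizuki and Shizuya [16] that a single face-down card cannot be copied with perfect secrecy. To our knowledge, shuffles have had no counterpart of Kilian's completeness theorem for two-party functions [11].

### 1.1 Our Results

We give such a theorem for uniform closed shuffles. Throughout, each input bit is supplied as one commitment, shuffled cards are face down, and there are no private operations. A shuffle is *scrambling* if it is a product of complete shuffles of disjoint piles. It is *flat* if it has the same effect as such a product on binary cards.

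**Table 1** Securely computable Boolean functions, among those that depend on at least two variables.

| Available shuffles | Example | Binary cards (Theorem 3) | Any suits (Theorem 14) |
|---|---|---|---|
| All scrambling | Complete shuffles | None, even with error 1/200 | None with perfect security |
| All flat, not all scrambling | Three-card random cut | None, even with error 1/200 | All, perfectly |
| At least one non-flat | Four-card random cut | All, perfectly | All, perfectly |

The positive results use a single shuffle of a single size, and do not assume that complete shuffles are available. The negative results allow unlimited cards, shuffles and adaptivity. In particular, the XOR protocol called in [7] cannot be built from complete shuffles.

Theorem 13 gives the consequences for differential privacy with binary cards. In particular, for $\epsilon>\ln 3$, a set of shuffles that computes XOR under pure $\epsilon$-differential privacy with nearly optimal accuracy can compute everything.

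These are feasibility results. Our constants are large, and our costs are bounded in expectation. We do not classify non-uniform or non-closed shuffles.

### 1.2 Overview of Our Techniques

#### 1.2.1 Protocols from an Arbitrary Group

From a smallest witness that a group is not flat, we obtain two commitments to the same hidden random bit. These let us prepare arbitrary hidden tables by repeated trials, before any input is touched. A counting argument on orbits then shows that one shuffle can open an input under a perfect mask, and the opened cards point to the correct table entry.

The tables are one-time truth tables in the sense of [9]. The plan of preparing a resource by trials and then consuming it is borrowed from linear-optical quantum computing [12].

#### 1.2.2 Impossibility from Stable Polynomials

We also run a protocol on two invalid inputs, ♥♥♣♣ and ♣♣♥♥. With flat shuffles, the six probabilities of a transcript are the coefficients of a stable polynomial. This uses the closure of stability under symmetrization, which is central to the work of Borcea, Brändén and Liggett [1].

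Stability yields a triangle inequality, of the kind found for six-vertex gadgets in [2]. Summing it over transcripts excludes XOR, much as linear optics limits Bell measurements [3]. AND meets the summed inequality with equality. We exclude it with a potential function that follows the protocol one card at a time.

## 2 Preliminaries

**Notations.** Let $[m]=\{1,\dots,m\}$ and $(z)_+=\max\{z,0\}$. We write $A+i$ for $A\cup\{i\}$. We identify ♥ with 1 and ♣ with 0, and a binary string with the set of positions of its ♥s.

### 2.1 Card-based Protocols

**Card.** Until Section 7, every card is ♥ or ♣. All backs are identical. A *commitment* to a bit $x$ is the face-down pair $(x,1-x)$. Exchanging its two cards negates it.

**Shuffle.** For a subgroup $G\le S_m$, a *$G$-shuffle* applies a hidden uniform element of $G$ to $m$ face-down cards. Such shuffles are called *uniform closed*. The case $G=S_m$ is the complete shuffle, and the group of rotations gives the random cut. For strings $X,Y$, we write $X\sim Y$ if some element of $G$ maps $X$ to $Y$. A $G$-shuffle turns $X$ into a uniform member of its equivalence class.

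**Protocol.** Let $\mathcal G$ be a set of permutation groups. A *$\mathcal G$-protocol* starts with one commitment to each input bit. Each step does one of the following:

- add a supplementary card of a known suit;
- rearrange the cards publicly;
- apply a $G$-shuffle, with $G\in\mathcal G$, to some of the cards;
- open a card and turn it face down again.

The *transcript* is the sequence of opened suits. It determines the steps and the output. The protocol must halt with probability one on every input.

A protocol computes a Boolean function $f$ *with error $\eta$* if two conditions hold. First, on every input $x$, it outputs $f(x)$ with probability at least $1-\eta$. Second, whenever $f(x)=f(x')$, the transcripts on $x$ and $x'$ are within total variation distance $\eta$. The protocol is *perfect* if $\eta=0$.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ on $\{0,1\}^n$ is *$(\epsilon,\delta)$-differentially private* if

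$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$$

for every event $E$ and all $x,x'$ that differ in one bit. A protocol is differentially private if its transcript is. Without private operations, a coalition sees only the transcript and its own inputs. This therefore agrees with the definition in [7], which allows $n-1$ corruptions.

### 2.3 Stable Polynomials

A real polynomial is *stable* if it is identically zero, or if it has no zero at which all variables have positive imaginary part. We use three known facts.

- **(S1)** Stability is preserved by permuting variables, differentiating, setting a variable to zero, scaling a variable by a positive number, and multiplying by a variable or a constant [20].
- **(S2)** If a stable polynomial has degree at most one in each variable, then its average over all permutations of a chosen subset of the variables is stable. This follows from the Grace–Walsh–Szegő theorem; see [1, 20]. In particular, the elementary symmetric polynomials $e_k$ are stable.
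- **(S3)** The symmetric matrix of a stable quadratic form with nonnegative coefficients has at most one positive eigenvalue [4, Theorem 5.3].

## 3 Flat Shuffles and Completeness

Below, an *orbit* of $G\le S_m$ always means an orbit on the positions $[m]$.

▶ **Definition 1.** *A group $G$ is* scrambling *if it is the direct product of the symmetric groups on its orbits. It is* flat *if $X\sim Y$ for all binary strings $X,Y$ that have equally many ♥s in each orbit.*

Scrambling groups are flat. So is the alternating group $A_m$ for $m\ge3$, because every binary string of that length is fixed by a transposition. The random cut on $m\ge4$ cards is not flat, since $\{1,2\}\not\sim\{1,3\}$. Neither is a pile-scramble shuffle of at least two piles of at least two cards.

▶ **Definition 2.** *A set $\mathcal G$ is* complete *if every Boolean circuit with $g$ wires has a $\mathcal G$-protocol with the following properties. It always ends with commitments to the correct outputs. Its transcript has the same distribution for all inputs. It uses $O(g)$ cards and shuffles in expectation, where the constant depends only on $\mathcal G$.*

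Opening the output commitment gives a perfect protocol. Our main theorem is the following.

▶ **Theorem 3.** *Let $\mathcal G$ be any set of permutation groups, and let the cards be binary.*

1. *If some $G\in\mathcal G$ is not flat, then $\{G\}$ is complete.*
2. *If every $G\in\mathcal G$ is flat, then no $\mathcal G$-protocol computes a Boolean function that depends on at least two variables with error $\eta\le1/200$.*

We prove the two parts in Sections 4 and 5.

## 4 Our Protocols Based on a Non-flat Shuffle

### 4.1 Preparing Hidden Cards

A *trial* is a fixed finite sequence of steps on supplementary cards, together with a required suit for each card that it opens. It is *accepted* if all requirements are met. A distribution on strings is *preparable* if some trial is accepted with positive probability and, conditioned on acceptance, leaves designated face-down cards with that distribution.

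We repeat a trial with fresh cards until it is accepted, which has constant expected cost. Since a trial has only one accepting transcript, everything seen is independent of the prepared string.

Let $G$ be any nontrivial group, and fix distinct positions $i,j$ in one orbit $\Omega$. We use three building blocks. The first two take a *background suit*, which is ♣ until Section 7.

- **Split.** Put a non-background card at $i$ and background cards elsewhere. Shuffle, and require background at every position other than $i,j$. Given acceptance, the card is equally likely to be at $i$ and at $j$. Splitting ♥ thus gives a commitment to a uniform bit.
- **Merge.** Put two given cards at $i,j$ and background cards elsewhere. Shuffle, require background at every position other than $i$, and output the card at $i$. Two background cards are always accepted, and two non-background cards never are. If exactly one card is non-background, the merge is accepted with probability $1/|\Omega|$ and outputs that card.
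- **Test.** Pad a given sequence of binary cards with ♣s to length $2^d$. Merge them along a complete binary tree, and require ♥ at the root. If the sequence has exactly one ♥, the acceptance probability is $|\Omega|^{-d}$, wherever that ♥ is. Otherwise it is zero.

A test therefore conditions the hidden cards on the event that the tested cards contain exactly one ♥.

A *twin* is a pair of commitments to the same uniform bit.

▶ **Proposition 4.** *If $G$ is not flat, then a twin is preparable with $G$-shuffles.*

**Proof.** Two sets with equally many elements in each orbit are connected by moving one element at a time within its orbit. Since $G$ is not flat, there are distinct $i,j$ in one orbit and $A\subseteq[m]\setminus\{i,j\}$ such that

$$A+i\not\sim A+j. \tag{1}$$

Choose $i,j,A$ with $|A|$ minimal. The set $A$ is nonempty because $\{i\}\sim\{j\}$. Fix $k\in A$ and let $B=A\setminus\{k\}$. By minimality, $B+i\sim B+j$.

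By (1), the set $B+i+j$ cannot be equivalent to both $A+i$ and $A+j$. After exchanging the names $i,j$ if necessary, we have

$$B+k+i\not\sim B+k+j\quad\text{and}\quad B+k+i\not\sim B+i+j. \tag{2}$$

Consider the following trial. Split ♥ into a pair $(c,q)$. Put $c$ at position $k$, ♥s on $B+i$, and ♣s elsewhere. Shuffle, open all positions outside $\{k,i,j\}$, and require ♥ exactly on $B$. Let $p,s,t$ be the cards at $j,k,i$, respectively. There are two cases.

- Suppose $q=$ ♣. The shuffled set was $B+k+i$. By (2), an accepted result must be $B+k+i$ itself. This has positive probability, and gives $p=$ ♣ and $s=t=$ ♥.
- Suppose $q=$ ♥. The shuffled set was $B+i$, so on acceptance exactly one of $p,s,t$ is ♥. Since $B+i\sim B+j$, the result $p=$ ♥, $s=t=$ ♣ has positive probability.

Run two independent copies of this trial, and test both $(p_1,p_2)$ and $(q_1,q_2)$. The two results above show that acceptance is possible. On acceptance, one copy has $p=$ ♥, and hence $q=$ ♥ and $s=t=$ ♣. The other copy then has $q=$ ♣, and hence $s=t=$ ♥. The two assignments of these roles are equally likely. Thus $(s_1,s_2)$ and $(t_1,t_2)$ form a twin. ◀

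▶ **Lemma 5.** *If a twin is preparable, then so is a uniformly chosen member of any list $v^1,\dots,v^R\in\{0,1\}^\ell$.*

**Proof.** We first prepare any number of commitments to one uniform bit. Given $h$ commitments to $r$ and a twin with bit $r'$, test one card $r$ together with one card $1-r'$. This conditions on $r=r'$, and the remaining cards form $h+1$ commitments to $r$.

Now prepare sufficiently many commitments to each of the independent uniform bits $u_1,\dots,u_R,c_1,\dots,c_\ell$. Use tests on disjoint cards to impose

$$\sum_{\rho\in[R]}u_\rho=1\qquad\text{and}\qquad(1-c_k)+\sum_{\rho:\,v^\rho_k=1}u_\rho=1\quad(k\in[\ell]).$$

For each $\rho$ there is exactly one solution with $u_\rho=1$, and it has $c=v^\rho$. All solutions are accepted with the same probability. Output one unused card $c_k$ for each $k$. ◀

### 4.2 Opening an Input under a Mask

Rejected trials expose their cards, so trials cannot be applied to inputs. Inputs enter through the following procedure instead.

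▶ **Definition 6.** *A* mask *consists of a nonempty finite set $W$ of strings and a procedure of bounded length. The procedure acts on a commitment to $x$ and a face-down uniform $w\in W$. Each of its transcripts $o$ is labeled success or failure, and the following conditions hold.*

1. *The distribution of $o$ does not depend on $x$, and success has positive probability.*
2. *On success, $x=\mathrm{dec}(o,w)$ for a fixed function $\mathrm{dec}$.*
3. *On failure, a commitment to $x$ remains at known positions.*

Failure will be needed only in Section 7.

▶ **Proposition 7.** *If $G$ is not flat, then it has a mask that uses binary cards and one $G$-shuffle, and never fails.*

**Proof.** Take $i,j$ as in (1), and let

$$W=\{A\subseteq[m]\setminus\{i,j\}: A+i\not\sim A+j\}.$$

Put the commitment at $(i,j)$ and a uniform $A\in W$ on the other positions. Shuffle, and open all $m$ cards. The result $o$ is uniform in the class of $A+i$ if $x=1$, and in the class of $A+j$ if $x=0$. These classes are different, so $o$ and $A$ determine $x$.

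It remains to show that every class $C$ is equally likely under both inputs. An element of $G$ that maps $i$ to $j$ permutes $C$. Hence as many members of $C$ contain $i$ as contain $j$. Removing the members that contain both gives

$$\#\{A:A+i\in C\}=\#\{A:A+j\in C\},$$

where $A$ ranges over all subsets of $[m]\setminus\{i,j\}$. A set $A\notin W$ is counted on both sides or on neither. The equality therefore still holds when $A$ ranges over $W$. ◀

### 4.3 Evaluating Circuits

Given a mask, extend $\mathrm{dec}$ arbitrarily to impossible pairs $(o,w)$. For $w,w'\in W$, let $\mathrm{Tab}(w,w')$ be the string consisting of:

- the strings $w$ and $w'$;
- for each successful $o$, a commitment to $\mathrm{dec}(o,w)$;
- for each pair of successful $o,o'$, two commitments to $\mathrm{NAND}(\mathrm{dec}(o,w),\mathrm{dec}(o',w'))$.

▶ **Lemma 8.** *Suppose that $G$ has a mask and that $\mathrm{Tab}(w,w')$ is preparable for uniform $(w,w')\in W^2$. Then $\{G\}$ is complete.*

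**Proof.** Given commitments to $a$ and $b$, run the following protocol.

> **Setup:** Prepare a fresh $\mathrm{Tab}(w,w')$.
>
> **First input:** Run the mask on $a$ and $w$, obtaining $o$. On failure, return to Setup.
>
> **Second input:** Run the mask on $b$ and $w'$, obtaining $o'$. On failure, take the entry for $o$ as the new commitment to $a$, and return to Setup.
>
> **Output:** Take the two commitments in the entry for $(o,o')$.

Unused cards are never opened. The protocol always outputs two commitments to $\mathrm{NAND}(a,b)$, at constant expected cost. Since $w$ and $w'$ are independent, its transcript distribution does not depend on $(a,b)$.

Setting $b=1$ and negating the outputs copies a commitment. A circuit with $g$ wires can therefore be evaluated by $O(g)$ calls. Each call uses fresh tables and receives correct commitments, so the whole transcript is independent of the input. ◀

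Proposition 4 and Lemma 5 prepare the table for the mask of Proposition 7. Lemma 8 then proves Theorem 3(1).

## 5 Impossibility Based on Stable Polynomials

On binary cards, a flat shuffle has the same effect as a complete shuffle of each of its orbits. We may therefore assume in this section that all shuffles are complete.

### 5.1 A Triangle Inequality

Consider a protocol with two input commitments. We can run it on any four binary cards, letting it halt wherever its next step is undefined. For a sequence $\sigma$ of suits, define

$$L^\sigma=(L_{00},L_{01},L_{10},L_{11},L_+,L_-).$$

Here $L_{ab}$ is the probability that the transcript begins with $\sigma$ on input $(a,b)$. The entries $L_+$ and $L_-$ are the same probabilities for the invalid inputs ♥♥♣♣ and ♣♣♥♥. These six inputs are exactly the strings of length four with two ♥s.

For any nonnegative vector $L$ of this form, put

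$$\alpha=\sqrt{L_{00}L_{11}},\qquad\beta=\sqrt{L_{01}L_{10}},\qquad\gamma=\sqrt{L_+L_-}.$$

Let $K$ be the set of such vectors for which each of $\alpha,\beta,\gamma$ is at most the sum of the other two.

▶ **Proposition 9.** *If the protocol opens another card after $\sigma$, then $\lambda L^{\sigma\heartsuit}+\mu L^{\sigma\clubsuit}\in K$ for all $\lambda,\mu\ge0$.*

**Proof.** Since $K$ is closed, we may assume $\lambda,\mu>0$. The sequence $\sigma$ fixes all steps up to the next opening. Regard the $N$ cards used by these steps as present from the start. Let $h$ be the number of supplementary ♥s, and let $k$ be the position opened next.

For a function $\varphi$ on $\{0,1\}^N$, write $P_\varphi=\sum_D\varphi(D)\prod_{l\in D}z_l$. Start with the function

$$\varphi(D)=\mathbf 1[\,|D|=h+2\,]\cdot\begin{cases}\lambda&\text{if }k\in D,\\ \mu&\text{if }k\notin D.\end{cases}$$

Then $P_\varphi$ is $\mu e_{h+2}$ with $z_k$ scaled by $\lambda/\mu$, and so it is stable.

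Go through the steps backwards. At each point, let $\varphi(D)$ be the expected final weight when the current deck is $D$, where a run that departs from $\sigma$ has weight zero. The steps change $P_\varphi$ as follows.

- A rearrangement permutes the variables.
- A complete shuffle averages over the permutations of a subset of the variables.
- Opening position $l$ replaces $P$ by $P|_{z_l=0}$ if $\sigma$ prescribes ♣, and by $z_l\,\partial P/\partial z_l$ if it prescribes ♥.

By (S1) and (S2), the polynomial remains stable. Finally, fix each supplementary card to its initial suit, by differentiating for ♥ and substituting zero for ♣.

The number of ♥s never changes during a run, so only inputs with two ♥s have nonzero weight. We obtain a stable quadratic form in four variables whose six coefficients are the entries of $\lambda L^{\sigma\heartsuit}+\mu L^{\sigma\clubsuit}$.

The Hessian $H$ of this form has zero diagonal and, by (S3), at most one positive eigenvalue. Its trace is zero, so either $H=0$ or exactly one eigenvalue is positive. In both cases $\det H\le0$. Direct expansion gives

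$$\det H=-(\alpha+\beta+\gamma)(-\alpha+\beta+\gamma)(\alpha-\beta+\gamma)(\alpha+\beta-\gamma).$$

If one of $\alpha,\beta,\gamma$ exceeded the sum of the other two, one factor would be negative and three would be positive. This would give $\det H>0$. ◀

In particular, $L^\tau\in K$ for every complete transcript $\tau$. This includes the empty transcript, whose vector has all entries equal to 1. Each coordinate of $L^\tau$ sums to at most 1 over complete transcripts, so the Cauchy–Schwarz inequality gives

$$\sum_\tau|\alpha_\tau-\beta_\tau|\le\sum_\tau\gamma_\tau\le1. \tag{3}$$

### 5.2 XOR and AND

▶ **Proposition 10.** *If a protocol with binary cards and flat shuffles computes XOR with error $\eta$, then $\eta\ge1/6$.*

**Proof.** Summing over the transcripts with output 0, we have

$$\sum\alpha\ge\sum\min\{L_{00},L_{11}\}\ge1-2\eta,\qquad\sum\beta\le\sum\frac{L_{01}+L_{10}}2\le\eta.$$

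For output 1, the same bounds hold with $\alpha$ and $\beta$ exchanged. Hence (3) gives $2(1-3\eta)\le1$. ◀

▶ **Proposition 11.** *If a protocol with binary cards and flat shuffles computes AND with error $\eta$, then $\eta>1/200$.*

**Proof.** Define

$$U(L)=\begin{cases}\left(2L_{00}+\tfrac18L_{11}-\beta-\gamma\right)_+&\text{if }L_{11}\le16L_{00},\\0&\text{otherwise.}\end{cases}$$

This function is homogeneous of degree one, and $0\le U\le4L_{00}$.

We claim that $U$ is convex on every line segment contained in $K$. Geometric means are concave, so $U$ is convex on the part of the segment where $L_{11}\le16L_{00}$. At a point of $K$ with $L_{11}=16L_{00}$, we have $\beta+\gamma\ge\alpha=4L_{00}$, and so $U=0$. A nonnegative convex function on an interval that vanishes at an endpoint remains convex when extended by zero past that endpoint. The claim follows.

By Proposition 9, the segment from $L^{\sigma\heartsuit}$ to $L^{\sigma\clubsuit}$ lies in $K$. These two vectors sum to $L^\sigma$. Convexity and homogeneity give

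$$U(L^\sigma)\le U(L^{\sigma\heartsuit})+U(L^{\sigma\clubsuit}).$$

Iterate this inequality to depth $d$, starting from the empty sequence, where $U=1/8$. Unfinished transcripts contribute at most four times their probability on input $(0,0)$, and this tends to zero as $d\to\infty$. Therefore

$$\sum_\tau U(L^\tau)\ge\frac18. \tag{4}$$

We now bound the same sum from above. Transcripts with output 1 contribute at most $4\eta$, because $U\le4L_{00}$. For transcripts with output 0, the inequalities $\gamma\ge\beta-\alpha$ and $\beta\ge\min\{L_{01},L_{10}\}$ give

$$U\le2(L_{00}-L_{01})_++2(L_{00}-L_{10})_++\sqrt{L_{00}L_{11}}+\tfrac18L_{11}.$$

Sum over these transcripts. By security, the first two terms contribute at most $2\eta$ each. By correctness, $\sum L_{11}\le\eta$. So the last term contributes at most $\eta/8$, and the third at most $\sqrt\eta$ by Cauchy–Schwarz. With (4), we obtain

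$$\frac18\le\frac{65}{8}\eta+\sqrt\eta.$$

The right-hand side is less than $0.112$ for $\eta\le1/200$. ◀

**Proof of Theorem 3(2).** Let $f$ depend on at least two variables. We claim that some restriction of $f$ to two variables depends on both. Suppose not, and say that $i$ is *pivotal* at $x$ if flipping $x_i$ changes $f$. If $i$ is pivotal at $x$ and $j\ne i$, the restriction to $\{i,j\}$ through $x$ depends only on $i$. Thus $j$ is not pivotal at $x$, and $i$ stays pivotal after $x_j$ is flipped. Since the cube is connected, $i$ is the only pivotal variable at every point. This is a contradiction.

Fix the other inputs as in such a restriction, and treat their commitments as supplementary cards. A function that depends on both of its two variables is XOR or AND, up to negating inputs and the output. Negations need no shuffles, so Proposition 10 or 11 applies. ◀

▶ **Remark 12.** Inequality (3) is tight, and the assumption of one commitment per bit is necessary. Shuffle the cards $\{a,1-b\}$, and separately shuffle $\{1-a,b\}$. Take one card from each pile, shuffle these two, and open them. If $a\ne b$, their suits differ. If $a=b$, they are independent and uniform. The transcript reveals nothing beyond $a\oplus b$ and attains equality in (3). Given $k$ commitments to each input, repetition computes XOR with error $2^{-k}$.

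## 6 Consequences for Differential Privacy

A trusted curator can publish $a\oplus b$ under $(\epsilon,0)$-differential privacy by flipping it with probability $1/(e^\epsilon+1)$. In the two-party computational setting, reaching optimal accuracy for XOR is known to imply oblivious transfer [8]. An analogous statement holds for shuffles.

▶ **Theorem 13.** *Let the cards be binary.*

1. *Suppose that $G$ is not flat. Let $\mathcal M$ be an $(\epsilon,\delta)$-differentially private mechanism on $\{0,1\}^n$ with finite range and rational probabilities. Then some $(\epsilon,\delta)$-differentially private $\{G\}$-protocol has exactly the output distribution of $\mathcal M$.*
2. *Every $(\epsilon,0)$-differentially private protocol with flat shuffles that outputs a guess for $a\oplus b$ is wrong with probability at least $3/(2e^\epsilon+6)$ on uniform inputs. For $\epsilon>\ln3$, this exceeds $1/(e^\epsilon+1)$.*

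**Proof.** For part 1, let $R$ be a common denominator of the probabilities. Then $\mathcal M(x)$ is distributed as $F(x,\rho)$ for a deterministic function $F$ and a uniform $\rho\in[R]$. Prepare commitments to the bits of $\rho$ by Lemma 5. Evaluate $F$ by Theorem 3(1), and open the result. Everything seen before this opening is independent of $(x,\rho)$. The transcript is therefore a post-processing of $\mathcal M(x)$.

For part 2, let $\theta$ be the probability of a wrong guess. For a transcript with output 0, put $h=(L_{01}+L_{10})/2$. Privacy gives $L_{00},L_{11}\le e^\epsilon h$. Hence

$$\alpha\ge\min\{L_{00},L_{11}\}\ge L_{00}+L_{11}-e^\epsilon h.$$

Since $\beta\le h$, we get $\alpha-\beta\ge L_{00}+L_{11}-(e^\epsilon+1)h$. A symmetric bound holds for output 1. Summed over all transcripts and the four inputs, correct guesses have mass $4(1-\theta)$ and wrong guesses have mass $4\theta$. Thus (3) gives

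$$1\ge4(1-\theta)-2(e^\epsilon+1)\theta,$$

which is the stated bound. ◀

## 7 Removing the Restriction to Two Suits

We now allow supplementary cards of any number of suits. Inputs are still commitments made of ♥ and ♣.

▶ **Theorem 14.** *Let $\mathcal G$ be any set of permutation groups, and allow any number of suits.*

1. *If some $G\in\mathcal G$ is not scrambling, then $\{G\}$ is complete.*
2. *If every $G\in\mathcal G$ is scrambling, then no Boolean function that depends on at least two variables has a perfect $\mathcal G$-protocol.*

**Proof of part 1.** By Theorem 3, we may assume that $G$ is flat. We construct a mask with $W=\{w_0,w_1\}$, and then prepare its table.

The transpositions within orbits generate the product of the symmetric groups on the orbits. Since $G$ is not scrambling, some orbit $\Omega$ contains distinct $i,j$ with $(i\ j)\notin G$.

*Case A: some $g\in G$ exchanges $i$ and $j$.* Let $w_0$ assign distinct new suits to the other $m-2$ positions, and let $w_1=gw_0$. Write $[x,w]$ for the string with a commitment to $x$ at $(i,j)$ and with $w$ elsewhere.

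We have $g[x,w_0]=[1-x,w_1]$. Moreover, $[0,w_0]\not\sim[1,w_0]$, because all the cards are distinct and $(i\ j)\notin G$. So the class of $[x,w_r]$ determines $x\oplus r$ and depends on nothing else. Shuffling this string and opening it is a mask that never fails.

*Case B: no element of $G$ exchanges $i$ and $j$.* By flatness, $G$ is transitive on the unordered pairs of $\Omega$, and on its unordered triples. The images of the ordered pair $(i,j)$ therefore form a $G$-invariant tournament on $\Omega$.

This tournament is vertex-transitive, so it is not a linear order and contains a cyclic triangle. Hence all its triangles are cyclic, and no vertex has out-degree two or more. It follows that $|\Omega|=3$ and that $G$ acts on $\Omega$ by rotations. Putting ♣s outside $\Omega$ gives a three-card random cut.

Let $w_0=$ (♦, ♠) and $w_1=$ (♠, ♦), and write $w_r=(c,c')$. Cut the cards $(x,1-x,c)$ and open the first one. It is ♥, ♣ or $c$ with probability $1/3$ each, whatever $x$ and $r$ are.

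If it is $c$, the other two cards are the original commitment, and the mask fails. Otherwise, append $c'$ to the other two cards, cut, and open all three. Given the first opened suit, the cyclic order of these three cards is reversed by flipping $x$, and also by flipping $r$. It is therefore uniform for either value of $x$, and together with $r$ it determines $x$. This is a mask.

*Preparing the table.* We first prepare a uniform choice between any two strings $u,v$ of length $\ell$. Take a new suit ★ as the background suit, and let

$$(X_1,\dots,X_{2\ell})=(u_1,v_1,\dots,u_\ell,v_\ell).$$

Split each $X_k$ into a left card and a right card. For each $k$, merge the right card of split $k$ with the left card of split $k+1$, with indices taken cyclically.

There are $2\ell$ non-background cards and $2\ell$ merges, and no merge accepts two such cards. So on acceptance, either every $X_k$ went right or every $X_k$ went left. These two events are equally likely. The merges with odd $k$ output $u$ in the first case and $v$ in the second.

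In particular, a twin is preparable. Lemma 5 then prepares the binary entries of $\mathrm{Tab}(w_r,w_{r'})$ together with commitments to $r$ and $r'$. The construction above also prepares $w_s$ together with a commitment to a uniform bit $s$. A test on the cards $r$ and $1-s$ imposes $s=r$, and we do the same for $r'$. The table is thus preparable, and Lemma 8 applies. ◀

**Proof of part 2.** We may assume that all shuffles are complete. As in Section 5.2, we may also assume that the function $f(a,b)$ is XOR or AND.

Call the four input positions *touched*. Rearrangements move this label with the cards. A shuffle that involves a touched position makes all of its positions touched. Until a touched position is opened, the transcript depends neither on the inputs nor on the outcomes of the shuffles that involve touched positions.

Since $f$ is not constant, some prefix $\sigma$ of positive probability is followed by the first opening of a touched position. Given $\sigma$, the shuffles that involve touched positions are still independent and uniform. Let $\pi_k$ be the conditional probability that the card now opened is the $k$-th input card. At least one $\pi_k$ is positive. The conditional probability of seeing ♥ is

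$$\kappa+\pi_1a+\pi_2(1-a)+\pi_3b+\pi_4(1-b),$$

where $\kappa$ does not depend on the input. Perfect security makes this expression constant on each level set of $f$. For both XOR and AND, this forces $\pi_1=\pi_2$ and $\pi_3=\pi_4$. By symmetry, suppose that $\pi_1=\pi_2>0$.

Choose a possible route to the opened position for each of the first two input cards. The routes start at different positions and end at the same one, so they enter a common shuffle. Before their first common shuffle they pass through different shuffles. Hence, with positive probability, both cards follow their routes into that shuffle.

Take such a run on input $(0,b)$. On input $(1,b)$, take the same run, but exchange the destinations of the two cards in that shuffle. Immediately afterwards, the two runs have the same transcript and the same suit in every position. Both have positive probability, and they have the same conditional output distribution. Choosing $b$ with $f(0,b)\ne f(1,b)$ contradicts perfect correctness. ◀
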